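\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Pigeonhole Proof of the Optimal Byzantine Attack on Distributed Inference with M-ary Quantized Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributed inference network with $M$-ary sensor messages is considered, in which the attacker knows neither the state of the phenomenon nor the quantization thresholds. Nadendla, Han and Varshney showed that the smallest fraction of Byzantine nodes that can \emph{blind} the fusion center (FC) is $(M-1)/M$, and that it is attained by flipping each symbol uniformly to one of the others. We prove this theorem by looking at a single symbol, the one that the FC receives least often. One inequality gives the fraction, the attack and its uniqueness. The original proof requires the received symbols to be equiprobable; here that property is a conclusion.

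We also give short proofs of the two companion theorems on resource-constrained, highly symmetric attacks over ideal channels. For invertible noisy channels, the same inequality corrects the formula for the fraction needed to make the received symbols equiprobable.
\end{abstract}

\section{Introduction}

In distributed inference, sensors observe a phenomenon, quantize their observations and report to a fusion center (FC). Some of them may be Byzantine \cite{Lamport} and falsify their reports. A basic measure of the security of such a network is the smallest fraction $\alpha_{blind}$ of Byzantine nodes that can leave the FC with no information.

Marano \emph{et al.}, in \cite{Marano}, studied this question for an attacker who knows the true hypothesis. Rawat \emph{et al.}, in \cite{Rawat}, considered binary quantizers and Byzantine nodes that rely on their own observations. For independent binary attacks, Kailkhura \emph{et al.} \cite[Lemma 2]{KailkhuraBayes} obtain $\alpha_{blind}=1/2$ by equating the output distributions under the two hypotheses and solving for the fraction.

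Nadendla \emph{et al.}, in \cite{NHV}, treated $M$-ary quantizers whose thresholds are unknown to the attacker. Their main result, \cite[Theorem 1]{NHV}, gives $\alpha_{blind}=(M-1)/M$ and the optimal attack. Their proof is the only one for general $M$ that we know of. It expands the output probabilities in the input probabilities, eliminates one variable and sets $M(M-1)$ coefficients to zero. It then imposes an equiprobable output, solves for the fraction, minimizes it and substitutes back. Lin \emph{et al.}, in \cite{Lin}, later considered a different problem, in which the attacker knows the distributions of the quantized data.\footnote{This description of \cite{Lin} is from memory; we have not compared its proofs with ours.}

The idea used here is familiar from Shannon's theory of perfect secrecy \cite{Shannon}. The closest statement is due to Ho \emph{et al.} \cite[Theorem 1]{Ho}: in an error-free, perfectly secret cipher with $M$ possible messages and an independent key, no key has probability above $1/M$. In our setting, the event that a node is honest plays the part of one key. We borrow this point of view but do not use their theorem.

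This paper makes three contributions. First, we replace the calculation in \cite{NHV} by one pigeonhole inequality. The original proof is already short, so the gain is that no equations remain to be solved and that the lower bound covers a larger class of attacks. Second, we reduce the derivative computations behind \cite[Theorems 2 and 3]{NHV} to one displayed formula each. Third, we apply the pigeonhole argument to invertible noisy channels, where it recovers \cite[Theorem 4]{NHV} and corrects \cite[Theorem 5]{NHV}.

Section \ref{sec:model} sets out the model, and Section \ref{sec:main} proves the main theorem. Sections \ref{sec:det} and \ref{sec:est} treat resource-constrained attacks on detection and estimation, and Section \ref{sec:end} concludes. Noisy channels are discussed in Appendix \ref{app:noisy}.

\section{System Model}\label{sec:model}

We use the model of \cite{NHV} and suppress the sensor index. Given the state $\theta$, the sensors make independent observations. A sensor quantizes its real observation $r$ to a symbol $u\in\{1,\dots,M\}$, $M\ge2$, using thresholds $\lambda_1<\dots<\lambda_{M-1}$, and transmits a symbol $v$. Each node is Byzantine with probability $\alpha$, independently of the data and of the other nodes. An honest node sends $v=u$. A Byzantine node changes $l$ into $m$ with probability $p_{lm}$, where $\mathbb{P}=[p_{lm}]$ is row-stochastic. Thus the distribution of $v$ given $u=l$ is the $l^{th}$ row $\mathbf{w}_l$ of
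\begin{equation}\label{eq:W}
\mathbb{W}=(1-\alpha)\mathbb{I}+\alpha\mathbb{P}.
\end{equation}
Except in Appendix \ref{app:noisy}, the FC receives $v$ without error.

As in \cite{NHV}, ignorance of the thresholds means that the attack must succeed whatever the distribution of $u$ is. We say that $(\alpha,\mathbb{P})$ \emph{blinds} the FC if $v$ has one and the same distribution $\mathbf{q}=(q_1,\dots,q_M)$ for every distribution of $u$. Equivalently, $v$ has distribution $\mathbf{q}$ for each fixed value of $u$. A blinding attack is \emph{optimal} if its $\alpha$ is as small as possible.

The definition in \cite{NHV} also requires $\mathbf{q}$ to be uniform. This is not automatic: take $\alpha=1$ and let every node send the symbol $1$. We prove the lower bound without this requirement and show that the optimal attack meets it, so the result holds under either definition.

\section{Optimal Byzantine Attacks}\label{sec:main}

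Consider any blinding attack, and let $l$ be a least likely symbol under $\mathbf{q}$. When $u=l$, an honest node sends $l$. Hence
\begin{equation}\label{eq:key}
\boxed{\;1-\alpha\ \le\ q_l\ \le\ \frac1M\;}
\end{equation}
and so $\alpha\ge(M-1)/M$.

Now let $\alpha=(M-1)/M$. By \eqref{eq:key}, even the least likely symbol must have probability $1/M$. At this fraction, therefore, an attack blinds the FC exactly when every input produces a uniform output. The honest nodes already give the true symbol its full share $1/M$. So the output is uniform exactly when the Byzantine nodes never send the true symbol and divide their mass $(M-1)/M$ equally among the other $M-1$ symbols. This completes the proof of the main theorem.

\begin{theorem}\label{thm:main}
In the model of Section \ref{sec:model}, the smallest fraction of Byzantine nodes that can blind the FC is
\[
\alpha_{blind}=\frac{M-1}{M}.
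\]
At this fraction exactly one matrix blinds the FC, namely
\begin{equation}\label{eq:opt}
p_{lm}=\begin{cases}\dfrac{1}{M-1}&\text{if } l\ne m,\\[2mm] 0&\text{if } l=m,\end{cases}
\end{equation}
and it makes the received symbols equiprobable.
\end{theorem}

The optimal attack is a one-time pad. Honest nodes add $0$ to $u$ modulo $M$, and Byzantine nodes add a uniformly chosen nonzero residue. At $\alpha_{blind}$, the residue added by a random node is uniform.

The definition of blinding asks for success against every distribution of $u$. The next observation, which is not needed for Theorem \ref{thm:main}, shows that ignorance of the thresholds alone forces this. Knowing the observation model does not help the attacker.

\begin{proposition}
Suppose that $r$ has different distributions under two states $\theta_0$ and $\theta_1$. If a fixed attack $(\alpha,\mathbb{P})$ gives $P(v|\theta_0)=P(v|\theta_1)$ for every choice of thresholds, then it blinds the FC.
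\end{proposition}

\begin{proof}
Choose $c$ such that
\[
\delta=P(r\le c\,|\,\theta_0)-P(r\le c\,|\,\theta_1)\ne0 .
\]
Fix $l<M$ and put $\lambda_l=c$. Send the lower thresholds to $-\infty$ and the higher ones to $+\infty$. In the limit, $u=l$ if $r\le c$, and $u=l+1$ otherwise. The difference between the two distributions of $v$ is zero throughout and tends to $\delta(\mathbf{w}_l-\mathbf{w}_{l+1})$. Hence all rows of $\mathbb{W}$ agree.
\end{proof}

In the next two sections, $\alpha<\alpha_{blind}$ is fixed. Following \cite{NHV}, we restrict the attacker to \emph{highly symmetric} matrices, whose off-diagonal entries all equal some $p\in[0,1/(M-1)]$. Put $t=M\alpha p$, so that $0\le t<1$. Every off-diagonal entry of $\mathbb{W}$ is then $t/M$, which gives
\begin{equation}\label{eq:mix}
P(v=m|\theta)=(1-t)P(u=m|\theta)+\frac tM .
\end{equation}
As $p$ grows, the output moves along a straight line towards the uniform distribution.

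\section{Distributed Detection under Resource-Constrained Attacks}\label{sec:det}

For testing $H_0$ against $H_1$, the contribution of one sensor is measured by the Kullback--Leibler divergence (KLD)
\[
D_{FC}=\sum_{m=1}^M P(v=m|H_0)\log\frac{P(v=m|H_0)}{P(v=m|H_1)},
\]
where $0\log(0/b)=0$ for $b\ge0$ and $a\log(a/0)=\infty$ for $a>0$.

\begin{problem}\label{prob:det}
For a given $\alpha<\alpha_{blind}$, minimize $D_{FC}$ over the highly symmetric matrices.
\end{problem}

\begin{theorem}[{\cite[Theorem 2]{NHV}}]\label{thm:det}
Problem \ref{prob:det} is solved by $p^*=1/(M-1)$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:det}.
\end{proof}

The proof rests on the fact that a nonnegative convex function that vanishes at the right end of an interval is non-increasing. For binary data, Kailkhura \emph{et al.} \cite[Lemma 2]{KailkhuraTree} noted the convexity of the KLD in the fraction of affected nodes, but established monotonicity separately by differentiation.

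\section{Distributed Estimation under Resource-Constrained Attacks}\label{sec:est}

Let $\theta\in\mathbb{R}$, and assume that each $P(u=m|\theta)$ is differentiable in $\theta$. The contribution of one sensor is the conditional Fisher information
\[
J_{FC}=\sum_{m}\frac{\big(\partial P(v=m|\theta)/\partial\theta\big)^2}{P(v=m|\theta)},
\]
where the sum runs over the symbols of positive probability.

\begin{problem}\label{prob:est}
For a given $\alpha<\alpha_{blind}$, minimize $J_{FC}$ over the highly symmetric matrices.
\end{problem}

\begin{theorem}[{\cite[Theorem 3]{NHV}}]\label{thm:est}
For every $\theta$, Problem \ref{prob:est} is solved by $p^*=1/(M-1)$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:est}.
\end{proof}

Theorems \ref{thm:det} and \ref{thm:est} can also be viewed as instances of data processing for $M$-ary symmetric channels; see \cite{MP} for the comparison of such channels. The proofs given here do not rely on that theory.

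\section{Concluding Remarks}\label{sec:end}

A blind FC must receive every symbol with probability at least $1-\alpha$, because any symbol could be the one that the honest nodes are sending. There are $M$ symbols, so $1-\alpha\le1/M$, and the case of equality determines the attack. Below this fraction, our results are confined to highly symmetric matrices, as are those of \cite{NHV}. We make no claim about resource-constrained attacks with general flipping matrices.

\appendices

\section{Optimal Attacks over an Invertible Noisy Channel}\label{app:noisy}

Suppose that $v$ reaches the FC as $z$ through an invertible row-stochastic $M\times M$ matrix $\mathbb{Q}$. The attacker may want $z$ to carry no information or, as in \cite[Appendix A]{NHV}, to be equiprobable. These two goals can now have different costs. Let $\mathbf{1}$ denote the all-one column vector.

\begin{theorem}\label{thm:noisy}
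Let $\mathbb{Q}$ be as above.
\begin{enumerate}
\item[(a)] The smallest $\alpha$ for which the distribution of $z$ can be made independent of that of $u$ is $(M-1)/M$. At this fraction, \eqref{eq:opt} is the only matrix that does so.
\item[(b)] Put $\mathbf{q}=\frac1M\mathbf{1}^T\mathbb{Q}^{-1}$. Some attack makes $z$ uniform for every distribution of $u$ if and only if all entries of $\mathbf{q}$ are nonnegative. In that case, the smallest fraction and its unique matrix are
\begin{equation}\label{eq:noisy}
\alpha=1-\min_m q_m,\qquad
\mathbb{P}=\frac{\mathbf{1}\mathbf{q}-(1-\alpha)\mathbb{I}}{\alpha}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\mathbb{Q}$ is invertible, the distributions of $v$ and $z$ determine each other. Part (a) thus follows from Theorem \ref{thm:main}.

In part (b), $v$ must have distribution $\mathbf{q}$ for every input, that is, $\mathbb{W}=\mathbf{1}\mathbf{q}$. This requires $\mathbf{q}\ge\mathbf{0}$, and the first inequality in \eqref{eq:key} gives $\alpha\ge1-\min_m q_m$. Conversely, let $\mathbf{q}\ge\mathbf{0}$. Its entries sum to one because $\mathbb{Q}^{-1}\mathbf{1}=\mathbf{1}$, so the $\alpha$ in \eqref{eq:noisy} is positive. By \eqref{eq:W}, the matrix in \eqref{eq:noisy} is the only one that gives $\mathbb{W}=\mathbf{1}\mathbf{q}$. It is nonnegative and its rows sum to one.
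\end{proof}

If $\mathbb{Q}$ is also doubly stochastic, then $\mathbf{q}$ is uniform and we recover \cite[Theorem 4]{NHV}. In the arXiv version of \cite{NHV}, Theorem 5 has a maximum where \eqref{eq:noisy} has a minimum. To see that the minimum is needed, take
\[
\mathbb{Q}=\begin{bmatrix}1&0\\ 1/4&3/4\end{bmatrix},\qquad \mathbf{q}=(1/3,\ 2/3).
\]
The maximum would give $\alpha=1/3$ and $p_{11}=-1$. For this channel, an equiprobable output requires $\alpha=2/3$, while an uninformative one requires only $\alpha=1/2$.

\section{Proof of Theorem \ref{thm:det}}\label{app:det}

Let $D(t)$ be the KLD between the distributions \eqref{eq:mix} under $H_0$ and $H_1$, for any $t\in[0,1]$. The function $a\log(a/b)$ is convex on $a,b>0$, since its Hessian has positive diagonal and zero determinant. As \eqref{eq:mix} is affine in $t$, the function $D$ is convex on $(0,1]$. It is nonnegative, being a KLD, and $D(1)=0$. Therefore, for $0<s<t<1$,
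\[
D(t)\le\frac{1-t}{1-s}\,D(s)\le D(s).
\]
Each term of $D(s)$ tends to its value at $0$ as $s\downarrow0$, so $D(t)\le D(0)$ as well. Hence the largest admissible $p$ is optimal.\hfill$\square$

\section{Proof of Theorem \ref{thm:est}}\label{app:est}

Write $x_m=P(u=m|\theta)$, and let $x_m'$ be its derivative in $\theta$. If $x_m=0$, then $\theta$ minimizes $x_m$, so $x_m'=0$ and the symbol $m$ contributes nothing. By \eqref{eq:mix}, for $0\le t<1$,
\[
J_{FC}=(1-t)\sum_{m:\,x_m>0}\frac{(x_m')^2}{x_m+\dfrac{t}{M(1-t)}} .
\]
As $t$ grows, the factor in front decreases and every denominator increases. Hence the largest admissible $p$ is optimal.\hfill$\square$

\begin{thebibliography}{10}

\bibitem{Lamport}
L.~Lamport, R.~Shostak, and M.~Pease, ``The Byzantine generals problem,'' \emph{ACM Trans. Program. Lang. Syst.}, vol.~4, no.~3, pp.~382--401, 1982.

\bibitem{Marano}
S.~Marano, V.~Matta, and L.~Tong, ``Distributed detection in the presence of Byzantine attacks,'' \emph{IEEE Trans. Signal Process.}, vol.~57, no.~1, pp.~16--29, 2009.

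\bibitem{Rawat}
A.~S. Rawat, P.~Anand, H.~Chen, and P.~K. Varshney, ``Collaborative spectrum sensing in the presence of Byzantine attacks in cognitive radio networks,'' \emph{IEEE Trans. Signal Process.}, vol.~59, no.~2, pp.~774--786, 2011.

\bibitem{KailkhuraBayes}
B.~Kailkhura, Y.~S. Han, S.~Brahma, and P.~K. Varshney, ``Asymptotic analysis of distributed Bayesian detection with Byzantine data,'' \emph{IEEE Signal Process. Lett.}, vol.~22, no.~5, pp.~608--612, 2015. arXiv:1408.3434.

\bibitem{NHV}
V.~S.~S. Nadendla, Y.~S. Han, and P.~K. Varshney, ``Distributed inference with M-ary quantized data in the presence of Byzantine attacks,'' arXiv:1306.4036, 2013.

\bibitem{Lin}
H.-Y. Lin, P.-N. Chen, Y.~S. Han, and P.~K. Varshney, ``Minimum Byzantine effort for blinding distributed detection in wireless sensor networks,'' \emph{IEEE Trans. Signal Process.}, 2020.

\bibitem{Shannon}
C.~E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol.~28, no.~4, pp.~656--715, 1949.

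\bibitem{Ho}
S.-W. Ho, T.~H. Chan, A.~Grant, and C.~Uduwerelle, ``Error free perfect secrecy systems,'' arXiv:1207.1860, 2012.

\bibitem{KailkhuraTree}
B.~Kailkhura, S.~Brahma, Y.~S. Han, and P.~K. Varshney, ``Distributed detection in tree topologies with Byzantines,'' arXiv:1309.4513, 2013.

\bibitem{MP}
A.~Makur and Y.~Polyanskiy, ``Comparison of channels: Criteria for domination by a symmetric channel,'' arXiv:1609.06877, 2016.

\end{thebibliography}

\end{document}
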